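\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\sage}{\hat\theta_{\mathrm{SAGE}}}
\newcommand{\init}{\hat\theta_{\mathrm{init}}}

\title{Locality thresholds for summary-powered prediction\\ under random distribution shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
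Subgroup summaries from a target population can improve a predictor trained on a shifted source. In the random shift model, $m$ equally likely regions receive independent weights. For this model, Zhang and Rothenh\"ausler showed that their estimator SAGE is the best linear adjustment, and they estimated its step-size from a growing number of summaries. We show that the room for improving both results is governed by the diameter $\Delta$ of the regions. We assume continuous data in $[0,1]^d$ with $d\ge2$, a target density of Sobolev smoothness $\alpha$ that is bounded above and below, bounded weights, a smooth loss, fixed subgroups, and sample sizes of order $m$. If $m\Delta^d\to M$, no estimator lowers the scaled local worst-case excess risk of optimally tuned SAGE by more than $O(1/M)$. If $\alpha>d/4$ and one combination of moments is nonzero, a quadratic correction tuned to $m$, $\Delta$ and the weight distribution gains this order without knowing the regions. Under these conditions, SAGE is locally asymptotically minimax among all estimators if and only if $M=\infty$. With a fixed number of summaries, the optimal step-size has a uniformly consistent estimator if and only if $m\Delta^{d+2\alpha}\to0$. In that case the source sample alone suffices to estimate it.
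\end{abstract}

\section{Introduction}\label{sec:intro}

A predictor often has to be used in a population that is known only through published subgroup counts and means. \citet{ZR} proposed SAGE for this situation. It takes a damped Newton step from the source-trained predictor, along a gradient reconstructed from the summaries. Their analysis uses the random shift model, in which the source arises by randomly reweighting $m$ regions of equal target probability. They prove that SAGE is optimal among estimators that add a linear function of the summary differences. Their estimated step-size and their confidence intervals are justified as the number $r$ of summaries grows. Three questions remain. Can a nonlinear estimator do better? If so, by how much? And is a growing $r$ necessary?

To see what the answers might depend on, consider a clinic whose records over-represent some kinds of patients and under-represent others. Each kind could be a narrow range of the recorded measurements, or it could be scattered over a much wider range. Sample means have the same limiting distribution in both cases, so SAGE behaves in the same way. In the first case, however, the records form small clumps. The clumps can reveal both the strength of the shift and the places where the source sample is too heavy.

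This can be made quantitative. Let $\xi$ be the number of source records in one region, with mean $\lambda$ and variance $\sigma^2$. The variable
\begin{equation}\label{eq:Q}
Q=(\xi-\lambda)^2-\frac{\sigma^2}{\lambda}\,\xi
\end{equation}
has mean zero and is usually correlated with $\xi$, so it is a control variate. We cannot observe $Q$, because the regions are unknown and each holds only a few records. Local sums of $Q$ can nevertheless be estimated by counting close pairs of records. If the regions have diameter at most $\Delta$ in $d$ dimensions, the added variance is proportional to $m\Delta^d$, which is roughly the number of regions that can be interleaved in one place. This suggests a gain of order $1/(m\Delta^d)$. Our main result is that no estimator gains a larger order.

\paragraph{Contribution.}
We work with continuous data in a cube of dimension $d\ge2$, target densities of Sobolev smoothness $\alpha$ that are bounded above and below, bounded weights, fixed subgroups and a smooth loss. As in \citet{ZR}, both sample sizes are of order $m$.

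\begin{enumerate}
\item \textbf{A lower bound for all estimators.} If $m\Delta^d\to M$, every estimator has scaled local worst-case excess risk at least that of optimally tuned SAGE minus $C/M$. In particular SAGE is locally asymptotically minimax, with the exact constant, however slowly $m\Delta^d$ diverges.
\item \textbf{A matching improvement.} Suppose $M<\infty$, $\alpha>d/4$, and the moment combination $\kappa$ in Equation~\eqref{eq:kappa} is nonzero. An explicit correction to SAGE lowers the risk by at least $c/M$, for regions of every shape. It uses $m$, $\Delta$ and the weight distribution. For skewed weights it can improve on SAGE by an arbitrarily large factor.
\item \textbf{The step-size with fixed summaries.} For fixed $r$, the optimal step-size can be estimated uniformly consistently exactly when $\Delta=o(m^{-1/(d+2\alpha)})$. In that range we obtain confidence intervals for fixed $r$ that are asymptotically as short as SAGE intervals based on the true shift strength.
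\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:setting} describes the model and the risk, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the results. Section~\ref{sec:example} gives an example, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendix.

\section{Setting}\label{sec:setting}

A record is $D=(X,y)\in[0,1]^d$ with $d\ge2$. There are $K$ fixed subgroups, which are possibly overlapping subsets of the cube with indicators $A_1,\dots,A_K$. Let $Z(D)\in\R^r$ collect the features $A_i(D)(1,D)$, $i\le K$, with coordinates that are affine functions of the others removed. We observe $n_s$ source records $D_1,\dots,D_{n_s}$ and the unrounded mean $\hat d_t$ of $Z$ over $n_t$ independent draws from the target $P_t$. We write $Pg=\int g\,dP$, and $\hat E_s,\hat E_t$ for sample means. The goal is to minimize $P_t\ell(\theta;\cdot)$ over $\theta\in\Theta\subset\R^p$.

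Let $\init$ be the source empirical risk minimizer and $\widehat H_s$ the empirical Hessian there. Let $\hat\beta$ be the slope in the source least-squares regression of $\nabla_\theta\ell(\init;D)$ on $(1,Z)$, and put $\hat d_s=\hat E_sZ$. The estimator of \citet{ZR} is
\[
\sage(\gamma)=\init-\gamma\widehat H_s^{-1}\hat\beta^\intercal(\hat d_t-\hat d_s).
\]

\subsection{Random distribution shift with local regions}

Let $I_1,\dots,I_m$ be a measurable partition of the cube with $P_t(I_j)=1/m$. Let $W_1,\dots,W_m$ be i.i.d.\ positive weights with mean one and variance $v$. Given the weights, the source records are i.i.d.\ from
\[
P_s=\frac{\sum_jW_j\,P_t(\cdot\mid I_j)}{\sum_jW_j}.
\]
The target sample is independent of the weights and the source records, and $m/n_k\to c_k\in(0,\infty)$ for $k\in\{s,t\}$.

\citet{ZR} assume that the partition refines, at no specified rate. We call the partition \emph{admissible} if every $I_j$ has sup-norm diameter at most $\Delta=\Delta_m\to0$. Its regions need not be convex or connected. The target belongs to
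\[
\cF=\{P\text{ with density }f:\ 1/\Lambda\le f\le\Lambda,\ \|f\|_{H^\alpha}\le\Lambda\},
\]
where $\Lambda>1$, $\alpha>0$, and $H^\alpha$ is the $L^2$ Sobolev space on the cube. The equal-probability constraint forces $m\Delta^d\ge1/\Lambda$, so $m^{-1/d}$ is the smallest possible order of $\Delta$.

\subsection{Local worst-case risk}

Fix $P_0\in\cF$ with density $f_0$, risk minimizer $\theta_0$ and Hessian $H$. For a sequence of estimators, projected onto $\Theta$ if necessary, define
\begin{equation}\label{eq:risk}
\Risk(\hat\theta)=\lim_{T\to\infty}\limsup_{m\to\infty}\ \sup\ E\Big[T\wedge m\Big\{P_t\ell(\hat\theta;\cdot)-\min_\theta P_t\ell(\theta;\cdot)\Big\}\Big].
\end{equation}
The supremum is over $P_t\in\cF$ with $\|f-f_0\|_\infty\le m^{-1/3}$ and over their admissible partitions. The weight distribution is held fixed. The truncation makes this quantity comparable with the mean limiting excess risk used by \citet{ZR}.

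Let $\psi=-H^{-1}\nabla_\theta\ell(\theta_0;\cdot)$, let $\Pi$ be the $L^2(P_0)$ projection onto the span of $Z-P_0Z$, and write $\|x\|_H^2=x^\intercal Hx$. Define
\[
\cR(x)=\frac x2\,P_0\|\psi-\Pi\psi\|_H^2+\frac{xc_t}{2(x+c_t)}\,P_0\|\Pi\psi\|_H^2,
\qquad \tau=c_s+v,\qquad \gamma^*=\frac{\tau}{\tau+c_t}.
\]
By Theorem~1 of \citet{ZR} and its proof, $\gamma^*$ is the best step-size, and the scaled excess risk of $\sage(\gamma^*)$ at $P_t=P_0$ has a limiting distribution with mean $\cR(\tau)$. This is the benchmark.

\section{Related Work}\label{sec:related}

\paragraph{Random distribution shift}
The model is due to \citet{JR22}. They estimate the shift strength from the disagreement among several estimators of one parameter, and they use Student quantiles when the number of estimators is fixed. \citet{JR24} compare means of test functions across several populations, and \citet{ZR} compare subgroup summaries. These methods rest on a central limit theorem in which the geometry of the regions does not appear. \citet{LR} obtain minimax rates for nonparametric regression under random perturbations of $Y\mid X$. Our question concerns the constant in a parametric risk and its dependence on that geometry. The closest earlier results are Theorem~2 and Lemmas~3 and~4 of \citet{ZR}.

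\paragraph{Efficiency with summary data}
\citet{Hu} prove a convolution theorem for regular asymptotically linear estimators that combine i.i.d.\ records with transportable summaries. For $v=0$, $\cR(\tau)$ has the form of their bound. For $v>0$ the source records are dependent, and Theorem~\ref{thm:upper} shows that simply inflating the source variance in that formula need not give a lower bound. \citet{WL} show that optimal tuning parameters cannot in general be estimated consistently in a different transfer problem with summaries.

\paragraph{Second-order statistics}
Using second moments to sharpen the estimate of a mean is the idea behind quadratic estimating equations \citep{Crowder}. Pair counts are a standard way to measure clustering in point processes \citep{Waag}. We remove the unknown density by local differencing, as in nonparametric variance estimation \citep{CLW}. The condition $\alpha>d/4$ is familiar from that problem and from quadratic functionals \citep{BR}.

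\paragraph{Tools for the lower bound}
We use the van Trees inequality \citep{GL}, a purification step in the spirit of \citet{DWW}, and a Peierls argument based on a lemma of \citet{Timar}. Making two priors agree on polynomials of low degree is a well-known device \citep{LNS}. Our main obstacle is that the number of regions is an integer. A related fact is that bounded fluctuations force a periodic structure on one-dimensional particle systems \citep{AGL}.

\section{How far SAGE can be improved}\label{sec:main}

\subsection{No estimator gains more than order \texorpdfstring{$1/M$}{1/M}}

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
Assume Conditions 1--3 of Appendix~\ref{app:cond}, and let $m\Delta^d\to M\le\infty$. There is a constant $C$, not depending on $M$, such that every sequence of estimators satisfies
\[
\Risk(\hat\theta)\ \ge\ \cR(\tau)-C/M .
\]
The estimators may depend on $m$, $\Delta$, $P_0$ and the weight distribution. The bound also holds with $\liminf$ in place of $\limsup$ in Equation~\eqref{eq:risk}.
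\end{theorem}

The proof is in Appendix~\ref{app:lower}. The difficulty comes from the equal probabilities. A perturbation of $P_0$ of size $m^{-1/2}$ changes the mass of a block of side $\Delta$ by about $M/\sqrt m$ regions, which is far less than one. Some regions must therefore straddle blocks, and the fractions in which they are divided record the block masses modulo one. These fractions could carry much more information than the counts do.

We spread each fraction over 29 regions, so that any 28 of them say nothing about it. We then show that, outside a sparse random set of blocks, the law of a block count is exactly a polynomial of degree at most 14 in the relevant variables. The fractions cancel between any two such blocks. Since $d\ge2$, these blocks percolate, and the perturbation can be moved into their large cluster at little cost.

\subsection{A quadratic correction gains order \texorpdfstring{$1/M$}{1/M}}\label{sec:upper}

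Put $h=1/\lfloor1/\Delta\rfloor$ and divide the cube into half-open blocks of side $h\le1/10$. For a block $b$, let $b^+$ be the union of $b$ and the blocks that touch it. Let $b'$ and $b''$ be the translates of $b$ by $3h$ and $5h$ along the first axis, in a common direction that keeps them in the cube. For a function $g$ and a block $e$, let $T_eg$ be the function that vanishes outside $e$, is a polynomial of degree less than $\alpha$ on $e$, and has the same Lebesgue integral as $g$ against every polynomial of degree less than $\alpha$. Define
\begin{equation}\label{eq:V}
\varphi_b=g\one_b-T_{b'}(g\one_b),\qquad
\omega_b=\one_{b^+}-T_{b''}\one_{b^+},\qquad
V(g)=\sum_b\Big\{\sum_{i=1}^{n_s}\varphi_b(D_i)\Big\}\Big\{\sum_{i=1}^{n_s}\omega_b(D_i)\Big\}.
\end{equation}
The subtracted terms cancel the smooth density. They lie far enough away that two records $D_i,D_{i'}$ from one region always contribute exactly $g(D_i)$, whatever the shape of that region.

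Let $\lambda=1/c_s$ and let $\xi$ be Poisson with mean $\lambda W$ given $W$, so that $\sigma^2=\Var\xi=\lambda^2\tau$. The third cumulant of $\xi$ is $\lambda+3\lambda^2v+\lambda^3E(W-1)^3$. Hence $Q$ in Equation~\eqref{eq:Q} satisfies
\begin{equation}\label{eq:kappa}
\Cov(\xi,Q)=\lambda^3\kappa,\qquad \kappa=c_sv+E(W-1)^3-v^2 .
\end{equation}
For a given weight distribution with $v>0$, $\kappa$ vanishes for at most one value of $c_s$. With the constant $C_0=C_0(d,\alpha,\Lambda)$ of Equation~\eqref{eq:K2}, set
\[
\eta=\frac{\lambda^3\kappa}{\Var Q+2C_0M\sigma^4},\qquad
\tau_M=\tau-\frac{\lambda^4\kappa^2}{\Var Q+2C_0M\sigma^4},\qquad
\gamma_M=\frac{\tau_M}{\tau_M+c_t}.
\]
The corrected estimator applies $V$ to each coordinate of the fitted source influence function:
\[
\tilde\theta=\sage(\gamma_M)-\frac{\eta}{n_s}V(\widehat\Phi),\qquad
\widehat\Phi=-\widehat H_s^{-1}\big\{\nabla_\theta\ell(\init;\cdot)-\gamma_M\hat\beta^\intercal(Z-\hat d_s)\big\}.
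\]
It depends on neither $P_0$ nor the partition.

\begin{theorem}[Improvement for every admissible partition]\label{thm:upper}
Under Conditions 1--3, $\Risk(\sage(\gamma^*))=\cR(\tau)$. If also $\alpha>d/4$ and $m\Delta^d\to M<\infty$, then
\[
\Risk(\tilde\theta)\ \le\ \cR(\tau_M)\ \le\ \cR(\tau)-c\kappa^2/M ,
\]
where $c>0$ does not depend on $M$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Together, the two theorems give the order of the best possible improvement.

\begin{corollary}[When SAGE is minimax]\label{cor:iff}
Assume Conditions 1--3, $\alpha>d/4$, $\kappa\ne0$ and $m\Delta^d\to M\le\infty$. For constants $0<c\le C<\infty$ not depending on $M$,
\[
\frac cM\ \le\ \Risk(\sage(\gamma^*))-\inf_{\hat\theta}\Risk(\hat\theta)\ \le\ \frac CM .
\]
In particular, $\sage(\gamma^*)$ is locally asymptotically minimax if and only if $M=\infty$.
\end{corollary}

\subsection{Estimating the step-size with a fixed number of summaries}

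The statistic $V(1)$ measures local overdispersion, and it remains informative for regions much larger than $m^{-1/d}$. Define
\begin{equation}\label{eq:gammahat}
\hat\delta^2=\Big(\frac{V(1)}{n_s^2}-\frac1{n_s}\Big)_+,\qquad
\hat\gamma=\frac{1/n_s+\hat\delta^2}{1/n_s+\hat\delta^2+1/n_t}.
\end{equation}
These estimators use $\Delta$ and $\alpha$. They do not use $m$, the weight distribution or the values of the summaries.

\begin{theorem}[Threshold for estimating the step-size]\label{thm:gamma}
Assume Conditions 1 and 2, so that $r$ is fixed. Let suprema range over $P_t\in\cF$, admissible partitions, and weight distributions with mean one on the interval $[w_-,w_+]$ of Condition 1.
\begin{enumerate}
\item[(a)] If $m\Delta^{d+2\alpha}\to0$, then $\sup P(|m\hat\delta^2-v|+|\hat\gamma-\gamma^*|>\varepsilon)\to0$ for every $\varepsilon>0$.
\item[(b)] Otherwise there is $c>0$ such that every estimator $\check\gamma$ based on the source records and the summaries satisfies $\limsup_m\sup P(|\check\gamma-\gamma^*|\ge c)\ge1/3$.
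\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gamma}. Thus, for $m^{-1/d}\ll\Delta\ll m^{-1/(d+2\alpha)}$, the local structure of the source sample identifies the best step-size but allows no further reduction of the worst-case risk.

\subsection{Confidence intervals with a fixed number of summaries}

Let $\widehat\Phi_s$ be $\widehat\Phi$ with $\hat\gamma$ in place of $\gamma_M$, and let $\widehat\Phi_t=\hat\gamma\widehat H_s^{-1}\hat\beta^\intercal(Z-\hat d_s)$. Inserting Equation~\eqref{eq:gammahat} into the variance formula of \citet{ZR} gives
\[
\widehat\Sigma=(1/n_s+\hat\delta^2)\widehat{\Var}_s(\widehat\Phi_s)+\widehat{\Var}_s(\widehat\Phi_t)/n_t ,
\]
where $\widehat{\Var}_s$ is the empirical covariance over the source records.

\begin{corollary}[Confidence intervals]\label{cor:ci}
Assume Conditions 1--3, $P_t=P_0$ and $m\Delta^{d+2\alpha}\to0$. For each coordinate $j$ with $P_0\psi_j^2>0$,
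\[
\{\hat\theta_{\mathrm{SAGE},j}(\hat\gamma)-\theta_{0,j}\}/\widehat\Sigma_{jj}^{1/2}\overset d\to N(0,1),
\]
and $m\widehat\Sigma$ converges in probability to the asymptotic covariance of $\sqrt m\{\sage(\gamma^*)-\theta_0\}$.
\end{corollary}

\section{An Example}\label{sec:example}

The gain in Theorem~\ref{thm:upper} can be large when a few regions are heavily over-represented. For $\nu\ge2$, let $W=(1+\nu)/2$ with probability $1/\nu$, and $W=1/2$ otherwise. Then $v=(\nu-1)/4$.

\begin{proposition}[An unbounded factor]\label{prop:example}
Assume Conditions 1--3 with these weights, $\alpha>d/4$, $m\Delta^d\to M<\infty$ and $\psi\ne\Pi\psi$. As $\nu\to\infty$ with everything else fixed, $\Risk(\sage(\gamma^*))$ grows linearly in $\nu$, while $\Risk(\tilde\theta)$ stays bounded.
\end{proposition}

The condition $\psi\ne\Pi\psi$ says that the gradient is not an affine function of the reported features. It holds for least-squares regression, whose gradient contains the products $X_iy$. By Theorem~2 and Lemma~2 of \citet{ZR}, the risk of every linear adjustment in their class grows at least as fast. So does the risk of entropy balancing, under the assumptions of that lemma.

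\section{Discussion}\label{sec:disc}

Random shift models with the same limit theory for sample means can have different statistical limits. Under our conditions, one scale of locality decides whether SAGE is minimax, and a larger scale decides whether its step-size can be learned with fixed summaries.

The results are asymptotic in fixed dimension, and they do not cover discrete coordinates or unbounded weights. The statistic $V$ needs many blocks, so we would expect it to be useful only in low dimensions. The estimator $\tilde\theta$ uses $m$ and four moments of $W$, and we have not studied a data-driven version. The constants in Corollary~\ref{cor:iff} are not matched. When $\kappa=0$ or $\alpha\le d/4$, Theorem~\ref{thm:lower} still holds, but we do not determine whether a strict improvement exists for finite $M$.

\section*{Appendix}
\appendix

\section{Details of main results}

\subsection{Technical conditions and notation}\label{app:cond}

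\begin{enumerate}
\item \textbf{Sampling regime.} The model is that of Section~\ref{sec:setting}, with $d\ge2$ and $m/n_k\to c_k\in(0,\infty)$. The weights lie in $[w_-,w_+]$, where $0<w_-<1<w_+<\infty$. Also $\Delta\to0$ and $m\Delta^d\ge3^d\Lambda$.
\item \textbf{Subgroups.} The subgroups are fixed sets whose boundaries have Lebesgue measure zero. The reduced vector $Z$ has positive definite covariance.
\item \textbf{Target and loss.} The distribution $P_0$ satisfies the constraints of $\cF$ with some constant smaller than $\Lambda$. The set $\Theta$ is compact and convex. The loss and its first four $\theta$-derivatives are bounded, uniformly in $D$, on a neighborhood of $\Theta$. The minimizer $\theta_0$ is unique and interior, $H\succ0$, and $\Pi\psi\ne0$.
\end{enumerate}

The last part of Condition 1 ensures that admissible partitions exist. Indeed, blocks of side $1/\lceil2/\Delta\rceil$ then have mass at least $1/m$. Order them along a path through adjacent blocks and cut off mass $1/m$ at a time. Each region meets at most two consecutive blocks.

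Constants $c,C$ may change from line to line and never depend on $m$ or $M$. Auxiliary symbols are local to each proof. We abbreviate total variation by TV.

\subsection{Supporting lemmas for the lower bounds}

The next four lemmas are proved in Appendix~\ref{app:support}. The first lets us work with overlapping regions.

\begin{lemma}[Overlapping regions]\label{lem:pure}
Let $P\in\cF$ have density $f=m^{-1}\sum_jf_j$, where each $f_j$ is a probability density whose support has diameter less than $\Delta$. Consider a sample that, given the weights, is i.i.d.\ from $\sum_jW_jf_j/\sum_jW_j$. For fixed $m$, its law is a TV limit of laws of source samples with target $P$ and random admissible partitions independent of the weights.
\end{lemma}

\begin{lemma}[Summaries carry only linear information]\label{lem:sum}
Assume Condition 2. Let the densities $f_m$ and $f_m'$ converge uniformly to the same density in $\cF$, and suppose they give $Z$ the same mean. Then the TV distance between the two laws of $\hat d_t$ tends to zero.
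\end{lemma}

Let $\mu_z$ be the probability mass function of a sum of $z$ independent copies of $\xi$.

\begin{lemma}[A polynomial minorant]\label{lem:poly}
For every large integer $n$ there are probability mass functions $\pi^n_{s,q}$, indexed by real $|s|,|q|\le n^{0.1}$ and with a common finite support, that have the following properties.
\begin{enumerate}
\item[(a)] Each $\pi^n_{s,q}(y)$ is a polynomial in $(s,q)$ of total degree at most $14$.
\item[(b)] For integers $s,q$ and all $y$, $\mu_{n+s}(y-q)\ge(1-n^{-4})\pi^n_{s,q}(y)$.
\item[(c)] For integer $q$ and real $s$, the Fisher information for $s$ is at most $\lambda^2/(\sigma^2n)+C(1+s^2+q^2)/n^2$.
\end{enumerate}
The constants are uniform for $\lambda$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{lemma}[Percolation]\label{lem:perc}
Consider the nearest-neighbor grid $\{1,\dots,k\}^d$ with $d,k\ge2$. Suppose each vertex is bad with probability at most $\varepsilon$, and the states of pairwise nonadjacent vertices are independent. Call an edge open if neither endpoint is bad, and closed otherwise. Let $\cC$ be the open cluster of a fixed vertex, and let $\rho_b$ be the sup-distance from $b$ to $\cC$. For $\varepsilon\le\varepsilon_0(d)$ there is an event $\cG$, on which $\cC$ has no bad vertex, such that
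\[
P(\cG^c)\le C\varepsilon,\qquad P(\cG,\ \rho_b\ge i)\le C\varepsilon e^{-i}\quad\text{for all $b$ and }i\ge1 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
It suffices to treat large finite $M$. Small $M$ is covered by enlarging $C$. The case $M=\infty$ follows because the admissible class grows with $\Delta$.

\medskip\noindent\textbf{(A local family).}
The function
\[
u^*=\tau(\psi-\Pi\psi)+\frac{\tau c_t}{\tau+c_t}\,\Pi\psi
\]
is bounded and has $P_0$-mean zero. Mollifying $f_0u^*$ and subtracting its integral, we can approximate $u^*$ in $L^2(P_0)$ by functions $u$ such that $f_0u$ is smooth, $P_0u=0$ and $\|u\|_\infty\le C$. The constant is the same for all approximants. Fix one such $u$.

Draw $a\in\R^p$ from a fixed smooth, compactly supported prior with Fisher information at most $M^{-1}\mathrm{Id}$. Let the target $P^a$ have density $f_0(1+a^\intercal u/\sqrt m)$. For large $m$, all these targets are allowed in Equation~\eqref{eq:risk}. Uniformly in $a$, their risk minimizers are
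\[
\theta_0+G_ua/\sqrt m+o(m^{-1/2}),\qquad G_u=P_0(\psi u^\intercal).
\]
By Lemma~\ref{lem:sum}, at TV cost $o(1)$ we may compute the summaries from a sample with density $f_0(1+a^\intercal\Pi u/\sqrt m)$. We reveal that entire sample. Its Fisher information for $a$ is
\begin{equation}\label{eq:infot}
P_0\{\Pi u(\Pi u)^\intercal\}/c_t+o(1).
\end{equation}

\medskip\noindent\textbf{(Random regions).}
Divide the cube into $k^d$ equal blocks, where $k=\lceil3/\Delta\rceil$. Put $x_b=mP^a(b)$ and $n_b=\lfloor mP_0(b)\rfloor$. For large $m$ we have $cM\le n_b\le CM$ and $|x_b-n_b|\le2$. View the blocks as vertices of a grid and orient its edges. For a function $F$ on edges, let $(\dv F)_b$ be its sum over the edges leaving $b$ minus its sum over those entering $b$.

A \emph{bridge} on $e=(b,b')$ with \emph{share} $U\in[0,1]$ is the distribution $UP^a(\cdot\mid b)+(1-U)P^a(\cdot\mid b')$. Every edge receives 30 bridges, with shares $T_e,U_{e,1},\dots,U_{e,29}$ drawn as follows.
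\begin{itemize}
\item Draw phases $\vartheta_e\in\R/\mathbb Z$ from Haar measure on the coset $\{\vartheta:\dv\vartheta\equiv x\bmod1\}$. This set is nonempty because the grid is connected and $\sum_bx_b=m$ is an integer.
\item Independently, draw the $T_e$ i.i.d.\ from the density $p_T(x)=4\cos^2(2\pi x)\one\{1/4\le x\le3/4\}$. It is continuously differentiable and has finite Fisher information for location.
\item Draw $U_{e,1},\dots,U_{e,28}$ independently and uniformly on $[0,1)$. Choose $U_{e,29}\in[0,1)$ so that $S_e=T_e+\sum_iU_{e,i}$ satisfies $S_e\equiv\vartheta_e\bmod1$.
\end{itemize}
Given $(\vartheta,T)$ and the shares on other edges, any 28 of the $U_{e,i}$ are independent uniforms.

The mass left in block $b$, in units of $1/m$, is
\begin{equation}\label{eq:z}
z_b=x_b-(\dv S)_b-30\,\#\{\text{edges entering }b\}.
\end{equation}
This is an integer with $|z_b-n_b|\le60d+2$, so it is positive. Add $z_b$ \emph{interior} regions with distribution $P^a(\cdot\mid b)$. The interior regions and the bridges sum to $mP^a$, so there are $m$ of them. Their supports have diameter at most $2/k<\Delta$. By Lemma~\ref{lem:pure} and dominated convergence, we may use them in place of a partition at TV cost $o(1)$.

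\medskip\noindent\textbf{(Reduction to block counts).}
Let region $j$ emit $\xi_j\sim\mathrm{Poisson}(\lambda_mW_j)$ points, where $\lambda_m=(n_s+m^{2/3})/m\to\lambda$. With probability tending to one there are at least $n_s$ points, and a random subsample then reproduces the source sample. The $\xi_j$ are i.i.d.\ and independent of $a$ and of the shares.

Given the block counts $N_b$, the points in $b$ are i.i.d.\ from $P^a(\cdot\mid b)$. Replacing this law by $P_0(\cdot\mid b)$ has expected Kullback--Leibler cost at most $C\sum_bP_0(b)\Var_{P_0}(a^\intercal u\mid b)=o(1)$. We may therefore assume that the source data consist of the counts $(N_b)$.

Call the number of points of a bridge that fall in its first block the \emph{split} of the bridge. It is binomial, given the share and the total count. Let $q_b$ be the number of bridge points in $b$. Let $\bar q_b\ge q_b$ be the total count of all bridges incident to $b$. Given the shares, bridge totals and splits, the $N_b$ are independent with mass functions $\mu_{z_b}(\cdot-q_b)$.

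Toss independent coins with success probabilities $1-n_b^{-4}$. Call $b$ \emph{good} if its coin succeeds and $\bar q_b\le n_b^{0.1}$, and \emph{bad} otherwise. By Lemma~\ref{lem:poly}(b), we can generate the counts so that
\[
N_b\sim\pi^{n_b}_{z_b-n_b,\,q_b}\qquad\text{for good }b .
\]
A bad block uses the normalized remainder in that inequality, or the original law if $\bar q_b>n_b^{0.1}$.

Let $\mathcal S$ collect the coins and all bridge totals. Its law does not depend on $a$. The $\bar q_b$ have uniformly bounded exponential moments, and nonadjacent blocks share no bridge. Thus Lemma~\ref{lem:perc} applies with $\varepsilon=CM^{-4}$, and $\cG$ and $\cC$ are determined by $\mathcal S$.

\medskip\noindent\textbf{(The congruences on open edges can be dropped).}
Condition on $\mathcal S$, and take an open edge $e=(b,b')$. Fix the phases and all shares and splits, except those of the 29 bridges with shares $U_{e,i}$. The probability of any value of the count vector depends on these 29 bridges only through
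\[
\pi^{n_b}_{z_b-n_b,\,q_b}(N_b)\ \pi^{n_{b'}}_{z_{b'}-n_{b'},\,q_{b'}}(N_{b'}).
\]
By Lemma~\ref{lem:poly}(a), this is a polynomial of degree at most 28 in their shares and splits. Each monomial involves at most 28 bridges. Its expectation is therefore unchanged if all 29 shares are drawn independently and uniformly, with $z_b$ and $z_{b'}$ still defined by Equation~\eqref{eq:z}.

Make this replacement on one open edge after another. The $z_b$ of good blocks become real numbers, which Lemma~\ref{lem:poly} allows. The $z_b$ of bad blocks remain integers, since all their edges are closed. The law of $(N_b)$ is exactly preserved. From now on we use this representation, in which only closed edges have phases.

\medskip\noindent\textbf{(Moving the perturbation into one cluster).}
Condition on a value of $\mathcal S$ in $\cG$. Write $x_b=mP_0(b)+a^\intercal\delta_b$, where $\delta_b=\sqrt mP_0(u\one_b)$. Then $\sum_b\delta_b=0$, and $\delta_*=\max_b\|\delta_b\|$ satisfies $k^d\delta_*^2\le Cm/k^d\le CM$.

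For each $b\notin\cC$, send the vector $\delta_b$ along a coordinatewise monotone path to a nearest block of $\cC$. Let $F$ be the sum of these flows. Then $\tilde\delta=\delta-\dv F$ vanishes outside $\cC$ and sums to zero. Let $L_b$ count the blocks $b'\notin\cC$ whose sup-distance from $b$ is at most $\rho_{b'}$. For every edge $e$ at $b$,
\[
\|F_e\|\le\delta_*L_b,\qquad\|\tilde\delta_b-\delta_b\|\le\delta_*L_b .
\]
Minkowski's inequality and Lemma~\ref{lem:perc} give
\begin{equation}\label{eq:L}
\{E(L_b^4\one_\cG)\}^{1/4}\le\sum_{b'}\big(C\varepsilon e^{-\|b-b'\|_\infty}\big)^{1/4}\le C/M .
\end{equation}

Since $\cC$ is connected, $\tilde\delta=\dv F'$ for a flow $F'$ supported on its open edges. Translation by $a^\intercal(F+F')$ maps the coset of phases for the parameter $0$ onto the coset for $a$. Consequently the variables $\vartheta_e'=\vartheta_e-a^\intercal F_e$, for closed $e$, have a joint law that does not depend on $a$. Put $T_e'=T_e-a^\intercal F_e$ on all edges.

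Now reveal $\mathcal S$, $\vartheta'$, $T'$, all $U_{e,i}$, all splits and all counts. On a closed edge the congruence reads $T_e'+\sum_iU_{e,i}\equiv\vartheta_e'$, which does not involve $a$. By Equation~\eqref{eq:z}, $z_b-a^\intercal\tilde\delta_b$ is a function of $(T',U)$ alone. Hence $a$ enters the likelihood only through three kinds of factors:
\begin{enumerate}
\item the density $p_T(T_e'+a^\intercal F_e)$ of $T'_e$;
\item the binomial law of the split of that bridge, whose success probability is $T_e'+a^\intercal F_e\in[1/4,3/4]$;
\item the law $\pi^{n_b}_{z_b-n_b,q_b}$ of $N_b$, for $b\in\cC$.
\end{enumerate}
Their product is continuously differentiable in $a$, and their Fisher informations add.

The first two kinds contribute at most $C\delta_*^2\sum_b(1+\bar q_b)L_b^2$ in operator norm. By Cauchy--Schwarz and Equation~\eqref{eq:L}, the expectation of this on $\cG$ is at most $Ck^d\delta_*^2/M^2\le C/M$.

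By Lemma~\ref{lem:poly}(c), the third kind contributes at most
\[
\sum_{b\in\cC}\Big\{\frac{1+o(1)}{\tau n_b}+\frac{C(1+\bar q_b^2)}{n_b^2}\Big\}\tilde\delta_b\tilde\delta_b^\intercal .
\]
Each coefficient is at most $C/M$, because $b$ is good. Replacing $\tilde\delta_b$ by $\delta_b$ thus changes the expectation on $\cG$ by at most $CM^{-1}\delta_*^2\sum_bE\{(L_b+L_b^2)\one_\cG\}\le C/M$. Moreover, $E\bar q_b^2\le C$ and $\delta_b\delta_b^\intercal\preceq mP_0(b)\,P_0(uu^\intercal\one_b)$.

Add Equation~\eqref{eq:infot} and use $P(\cG)\ge1-CM^{-4}$. Given $\cG$, the information in all the revealed data is then at most
\begin{equation}\label{eq:info}
\mathcal I_u+\{C/M+o(1)\}\mathrm{Id},\qquad
\mathcal I_u=P_0(uu^\intercal)/\tau+P_0\{\Pi u(\Pi u)^\intercal\}/c_t .
\end{equation}

\medskip\noindent\textbf{(The risk bound).}
Given an estimator $\hat\theta$, let $\hat e$ be the $\|\cdot\|_H$-projection of $\sqrt m(\hat\theta-\theta_0)$ onto a fixed ball containing all values of $G_ua$. Choose $T$ larger than every possible value of $\|\hat e-G_ua\|_H^2$. If the scaled excess risk is below $T$, Condition 3 gives $\|\hat\theta-\theta_0\|=O(m^{-1/2})$, and a Taylor expansion applies. In either case the truncated loss is at least $\frac12\|\hat e-G_ua\|_H^2-o(1)$. This quantity is bounded, so the TV approximations above change its expectation by $o(1)$.

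The matrix van Trees inequality \citep[see][]{GL} states that
\[
E(\hat e-G_ua)(\hat e-G_ua)^\intercal\succeq G_u\{I_{\rm prior}+E\,I(a)\}^{-1}G_u^\intercal ,
\]
where $I(a)$ is the information in the data. Apply it conditionally on $\cG$, which is independent of $a$. By Equation~\eqref{eq:info}, the lower limit of the Bayes risk is at least
\[
\tfrac12(1-CM^{-4})\tr\big[HG_u\{\mathcal I_u+(C/M)\mathrm{Id}\}^{-1}G_u^\intercal\big].
\]
As $u\to u^*$, both $G_u$ and $\mathcal I_u$ converge to
\[
\Sigma=\tau\Var_{P_0}(\psi-\Pi\psi)+\frac{\tau c_t}{\tau+c_t}\Var_{P_0}(\Pi\psi).
\]
Finally, $\Sigma(\Sigma+x\,\mathrm{Id})^{-1}\Sigma\succeq\Sigma-x\,\mathrm{Id}$ for $x>0$, and $\frac12\tr(H\Sigma)=\cR(\tau)$.
\end{proof}

\subsection{Expansion of the pair statistic}\label{app:pair}

To obtain uniform statements, we allow $P=P_t\in\cF$, the partition and the uniformly bounded function $g$ to vary with $m$. Write $n=n_s$ and $P_j=P(\cdot\mid I_j)$. Here and in Appendix~\ref{app:upper}, $\lambda$ stands for $n/m$ and $\sigma^2$ for $\lambda+\lambda^2v$. These differ from their earlier values by $o(1)$.

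Extend the source sample to an infinite conditionally i.i.d.\ sequence. Given the weights, draw $n'\sim\mathrm{Poisson}(\lambda\sum_jW_j)$ independently of this sequence, and let $N$ be the counting measure of its first $n'$ points. Then $n'-n=O_p(\sqrt m)$. The restrictions $N_j$ of $N$ to the regions are independent. Each consists of $\xi_j\sim\mathrm{Poisson}(\lambda W_j)$ points from $P_j$. Put $\tilde N_j=N_j-\lambda P_j$ and $\tilde N=N-nP$. We have
\begin{equation}\label{eq:varN}
E\{\tilde N_j(g)\}^2=\lambda P_jg^2+\lambda^2v(P_jg)^2\le\sigma^2P_jg^2 .
\end{equation}
If $Pg=0$, then $P_sg=O_p(m^{-1/2})$. The sum of $g(D_i)$ over the indices between $n$ and $n'$ is therefore $O_p(m^{1/4})$, so
\begin{equation}\label{eq:depo}
n\hat E_sg=\tilde N(g)+O_p(m^{1/4}).
\end{equation}
Let $\Gamma(x,x')=\sum_b\varphi_b(x)\omega_b(x')$, and write $\Gamma(\mu,\mu')$ for its integral against $\mu\otimes\mu'$. Set
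\[
U(g)=\sum_{j\ne j'}\Gamma(\tilde N_j,\tilde N_{j'}).
\]

\begin{lemma}[Pair statistic]\label{lem:pair}
The variable $U(g)$ is centered and uncorrelated with every square-integrable function of a single $N_j$. It satisfies $EU(g)^2\le2C_0\sigma^4m^2h^dPg^2$. Moreover:
\begin{enumerate}
\item[(a)] If $mh^{d+2\alpha}\to0$, then $V(1)/m-\sigma^2\overset p\to0$. This also holds if the weight distribution varies with $m$ on $[w_-,w_+]$.
\item[(b)] If $mh^d=O(1)$, $\alpha>d/4$ and $Pg=0$, then $V(g)=\sum_j\tilde N_j(g)(\xi_j-\lambda)+U(g)+o_p(\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(The kernel).}
Points of $b'$ are more than $h$ away from points of $b^+\cup b''$, and points of $b$ are more than $h$ away from points of $b''$. Therefore
\begin{equation}\label{eq:K1}
\Gamma(x,x')=g(x)\qquad\text{whenever }\|x-x'\|_\infty\le h .
\end{equation}
By scaling, the operators $T_{b'}$ and $T_{b''}$ are bounded in $L^2$ and in $L^\infty$ on functions supported in $b^+$, uniformly in $h$. Both $\varphi_b$ and $\omega_b$ are supported in a cube of side $7h$, and these cubes have bounded overlap. Hence
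\begin{equation}\label{eq:K2}
|\Gamma(x,x')|\le C\|g\|_\infty\one\{\|x-x'\|_\infty\le7h\},\qquad
\iint\Gamma^2\,dP\,dP\le C_0h^dPg^2 ,
\end{equation}
with $C_0$ depending only on $d,\alpha,\Lambda$.

On a cube $R$ of side $7h$, the density $f$ is within $L^2(R)$-distance $Ch^\alpha|f|_{H^\alpha(R)}$ of a polynomial of degree less than $\alpha$ \citep{DS}. Both $\varphi_b$ and $\omega_b$ annihilate such polynomials. Applying Cauchy--Schwarz and summing the squared seminorms gives
\begin{equation}\label{eq:K3}
\sum_b\{(P\varphi_b)^2+(P\omega_b)^2\}\le Ch^{d+2\alpha}.
\end{equation}

\medskip\noindent\textbf{(The Poisson sample).}
Each term of $U(g)$ has conditional mean zero given any single $N_j$. Terms belonging to different unordered pairs are orthogonal. Applying Equation~\eqref{eq:varN} in both arguments gives $E\Gamma(\tilde N_j,\tilde N_{j'})^2\le\sigma^4\iint\Gamma^2dP_jdP_{j'}$. Since $\sum_jP_j=mP$, the claims about $U(g)$ follow from Equation~\eqref{eq:K2}.

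Every region has diameter at most $h$, so Equation~\eqref{eq:K1} yields
\begin{equation}\label{eq:decomp}
\Gamma(N,N)=\sum_j\tilde N_j(g)(\xi_j-\lambda)+U(g)+n\Gamma(P,\tilde N)+n\Gamma(\tilde N,P)+n^2\Gamma(P,P).
\end{equation}
By Equations~\eqref{eq:varN} and~\eqref{eq:K3}, the third and fourth terms are centered with variance $O(m^3h^{2d+2\alpha})$. The last term is $O(m^2h^{d+2\alpha})$. These three terms are $o_p(m)$ in case (a) and $o_p(\sqrt m)$ in case (b). In case (a), also $U(1)=o_p(m)$ and $\sum_j(\xi_j-\lambda)^2=m\sigma^2+O_p(\sqrt m)$. Thus both claims hold with $\Gamma(N,N)$ in place of $V(g)$.

\medskip\noindent\textbf{(The fixed sample size).}
In case (a), Equation~\eqref{eq:K3} and the independence of the weights give
\[
\sum_b(P_s\varphi_b)^2=O_p(h^{d+2\alpha}+1/m)=O_p(1/m).
\]
Take a set of $J=O_p(m)$ indices determined by $(n,n')$. Given the weights and $n'$, the expectation of $\sum_b\{\sum_i\varphi_b(D_i)\}^2$, with $i$ in this set, is at most $CJ+J^2O_p(1/m)=O_p(J)$. The same holds for $\omega_b$. Apply this to the first $n\wedge n'$ indices and to the next $|n-n'|$. Cauchy--Schwarz gives $V(1)-\Gamma(N,N)=O_p(m^{3/4})$.

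In case (b), repeat Equation~\eqref{eq:decomp} with $\lambda W_jP_j$ in place of $N_j$. The same variance bounds hold, and the first term becomes $\lambda^2\sum_j(W_j-1)^2P_jg$, which has mean zero. Hence $\Gamma(P_s,P_s)=O_p(m^{-3/2})$.

The difference $V(g)-\Gamma(N,N)$ contains $O_p(m^{3/2})$ terms $\Gamma(D_i,D_{i'})$ with $i\ne i'$. Given the weights and $n'$, their total mean is $O_p(1)$. Since $P_s$ has a bounded density, Equation~\eqref{eq:K2} shows that each term has second moment $O(1/m)$. Two terms sharing exactly one index have covariance $O(m^{-2})$, and there are $O_p(m^{5/2})$ such pairs. The conditional variance is thus $O_p(\sqrt m)$. The terms with $i=i'$ equal $g(D_i)$ and sum to $O_p(m^{1/4})$. So the difference is $O_p(m^{1/4})$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:example}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
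Take any sequence of targets $P$ and partitions allowed in Equation~\eqref{eq:risk}. Let $\theta_P,\psi_P,\Pi_P$ be defined at $P$. Put $g_t=\Pi_P\psi_P$ and $g=\psi_P-\gamma g_t$. Both functions are centered under $P$ and converge uniformly to their versions at $P_0$.

By Equations~\eqref{eq:varN} and~\eqref{eq:depo}, source means of uniformly bounded functions are within $O_p(m^{-1/2})$ of their $P$-means. A finite covering of $\Theta$ then gives consistency of $\init$, and a Taylor expansion gives $\init-\theta_P=\hat E_s\psi_P+O_p(1/m)$. It follows that $\widehat H_s$ and $\hat\beta$ are within $O_p(m^{-1/2})$ of their population values. As in \citet[Appendix~B]{ZR}, we obtain
\begin{equation}\label{eq:lin}
\sage(\gamma)-\theta_P=\hat E_sg+\gamma\hat E_tg_t+o_p(m^{-1/2}).
\end{equation}
If $\sqrt m(\hat\theta-\theta_P)=Y_m+o_p(1)$ with $Y_m$ bounded in $L^2$, the expected truncated loss is at most $\frac12E\|Y_m\|_H^2+o(1)$. Equations~\eqref{eq:varN}, \eqref{eq:depo} and~\eqref{eq:lin} thus give $\Risk(\sage(\gamma^*))\le\cR(\tau)$. The reverse inequality follows from the limit at $P_0$ recalled in Section~\ref{sec:setting}.

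\medskip\noindent\textbf{(The fitted influence function).}
Now take $\gamma=\gamma_M$. With probability tending to one, $\hat E_s\widehat\Phi=0$. By a Taylor expansion, $\widehat\Phi$ is then the empirical centering of $g+\sum_la_lg_l+R_m$. Here the $g_l$ are the finitely many $P$-centered entries of $Z$, $\nabla_\theta\ell(\theta_P;\cdot)$ and $\nabla_\theta^2\ell(\theta_P;\cdot)$. The coefficients $a_l$ are $O_p(m^{-1/2})$, and $\|R_m\|_\infty=O_p(1/m)$.

The map $V$ is linear, and Lemma~\ref{lem:pair} gives $V(g_l)-V(1)\hat E_sg_l=O_p(\sqrt m)$. There are $O_p(m)$ pairs of records within distance $7h$, so $R_m$ contributes $O_p(1)$ by Equation~\eqref{eq:K2}. Therefore
\[
V(\widehat\Phi)=V(g)-V(1)\hat E_sg+O_p(1)
=\sum_j\tilde N_j(g)\Big(\xi_j-\lambda-\frac{\sigma^2}\lambda\Big)+U(g)+o_p(\sqrt m).
\]

\medskip\noindent\textbf{(The variance).}
Write $\tilde N_j(g)=(\xi_j-\lambda)P_jg+N_j(g-P_jg)$. Given $\xi_j$, the last term is centered with variance $\xi_j\Var_{P_j}g$. We have $\sum_j\Var_{P_j}g=o(m)$. To see this, approximate the limit of $g$ in $L^2$ by a continuous function, and use $f\le\Lambda$ and $\Delta\to0$. The terms $N_j(g-P_jg)$ therefore contribute $o_p(\sqrt m)$ in total. Using $\sum_jP_jg=0$, we get
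\[
\sqrt m(\tilde\theta-\theta_P)=\frac1{\lambda\sqrt m}\Big\{\sum_j(\xi_j-\lambda-\eta Q_j)P_jg-\eta U(g)\Big\}+\gamma\sqrt m\,\hat E_tg_t+o_p(1),
\]
where $Q_j$ is Equation~\eqref{eq:Q} evaluated at $\xi_j$. The three leading terms are centered and uncorrelated. Use $\sum_j\|P_jg\|_H^2\le mP\|g\|_H^2$, and apply Lemma~\ref{lem:pair} to the coordinates of $H^{1/2}g$. The expected squared $H$-norm of the sum of the leading terms is then at most
\[
\lambda^{-2}\big\{\Var(\xi-\eta Q)+2C_0M\sigma^4\eta^2\big\}P\|g\|_H^2+\gamma^2c_tP\|g_t\|_H^2+o(1).
\]
By Equation~\eqref{eq:kappa}, our $\eta$ attains the minimum in
\begin{equation}\label{eq:tauM}
\tau_M=\min_{x\in\R}\lambda^{-2}\big\{\Var(\xi-xQ)+2C_0M\sigma^4x^2\big\}.
\end{equation}
Also $P\|g\|_H^2\to P_0\|\psi-\Pi\psi\|_H^2+(1-\gamma)^2P_0\|\Pi\psi\|_H^2$. Substituting $\gamma=\gamma_M$ gives $\Risk(\tilde\theta)\le\cR(\tau_M)$. Finally, $\cR$ is concave with $\cR'(\tau)>0$, so $\cR(\tau)-\cR(\tau_M)\ge\cR'(\tau)(\tau-\tau_M)\ge c\kappa^2/M$.
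\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The claim about SAGE follows from $\tau=c_s+(\nu-1)/4$. For $\tilde\theta$, take $x=4/(\lambda\nu)$ in Equation~\eqref{eq:tauM}. We have $\sigma^2/\lambda=\lambda\nu/4+O(1)$, so $\sigma^4x^2=O(1)$. The constant $C_0$ does not depend on $\nu$.

Given $W=1/2$, the variable $\xi-xQ$ is bounded in $L^2$. Given $W=(1+\nu)/2$, we have $\xi=\lambda\nu/2+O(\sqrt\nu)$ in $L^4$. Hence $Q=\lambda^2\nu^2/8+O(\nu^{3/2})$ and $\xi-xQ=O(\sqrt\nu)$ in $L^2$. This second case has probability $1/\nu$. Thus $\Var(\xi-xQ)=O(1)$ and $\tau_M=O(1)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gamma} and Corollary~\ref{cor:ci}}\label{app:gamma}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
For (a), Lemma~\ref{lem:pair}(a) gives $mV(1)/n_s^2=c_s+v+o_p(1)$ along every sequence of models. The claim follows.

For (b), pass to a subsequence on which $m\Delta^{d+2\alpha}\ge c$. We show that a shifted sample from a uniform target resembles an unshifted sample from another target in $\cF$.

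\medskip\noindent\textbf{(Smooth regions).}
Let $k=\lceil4/\Delta\rceil$ and $h=1/k$. Let $G$ be a smooth distribution function of a symmetric law on $[-1/2,1/2]$. On $[0,1]$, put $G_0=1$, $G_k=0$ and $G_i(x)=G(kx-i)$ for $0<i<k$. Tensor products of the functions $G_{i-1}-G_i$ form a smooth partition of unity $(\chi_b)$. Each $\chi_b$ has integral $h^d$ and is supported within $h/2$ of block $b$.

Number the blocks along a path through adjacent blocks. Let $t_{jb}$ be the length of $[j-1,j]\cap[(b-1)mh^d,\,bmh^d]$. The densities $f_j=h^{-d}\sum_bt_{jb}\chi_b$ average to $1$. Since $mh^d\to\infty$, each involves at most two consecutive blocks, so its support has diameter at most $3h<\Delta$.

Take $W=1\pm\sqrt v$ with equal probabilities, for a small $v>0$, and let $\bar W$ be the average weight. The resulting source density is
\[
f_W=1+\sum_b\frac{\bar W_b-\bar W}{\bar W}\chi_b,\qquad
\bar W_b=\frac1{mh^d}\sum_jt_{jb}W_j,\qquad\Var\bar W_b\le\frac v{mh^d}.
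\]
Scaling and interpolation between integer orders give $\|\sum_bc_b\chi_b\|_{H^\alpha}^2\le Ch^{d-2\alpha}\sum_bc_b^2$. Also $f_W-1=(m\bar W)^{-1}\sum_j(W_j-1)(f_j-1)$. Hence
\[
E\|f_W-1\|_{H^\alpha}^2\le\frac{Cv}{mh^{d+2\alpha}}\le Cv,\qquad
E\Big\|\int Z\,(f_W-1)\Big\|^2\le\frac{Cv}m .
\]
By Hoeffding's inequality, $\|f_W-1\|_\infty\le(\log m)/\sqrt{mh^d}=o(1)$ with probability tending to one. For small $v$ and large $m$, there is therefore an event $\mathcal E$ of probability at least $0.9$ on which this bound holds, $f_W$ is the density of a member of $\cF$, and $m\|\int Z(f_W-1)\|^2\le\sqrt v$.

On $\mathcal E$, let $f'$ be the density that is affine in $Z$ and gives $Z$ the same mean as $f_W$. Its $\chi^2$ divergence from the uniform density is at most $C\sqrt v/m$. By Lemma~\ref{lem:sum} and Pinsker's inequality, the laws of $\hat d_t$ under $f_W$ and under the uniform density are within TV distance $Cv^{1/4}+o(1)$, uniformly on $\mathcal E$. Fix $v$ so small that this is eventually below $0.1$.

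\medskip\noindent\textbf{(Two hypotheses).}
Under the first hypothesis, the target is uniform, the weights are $1\pm\sqrt v$, and the partition is supplied by Lemma~\ref{lem:pure}. Under the second, the target has density $f_W$, with $W$ drawn conditionally on $\mathcal E$. The actual weights all equal one, and the partition is any admissible one.

In both cases the source sample is conditionally i.i.d.\ from $f_W$, up to TV error $o(1)$. The two laws of the data are thus within TV distance $0.2+o(1)$, and every test errs with probability at least $0.4-o(1)$ under one of them. The two values of $\gamma^*$ are distinct constants. Take $c$ to be half their difference.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Since $\hat d_t-\hat d_s=O_p(m^{-1/2})$, Theorem~\ref{thm:gamma}(a) gives $\sage(\hat\gamma)-\sage(\gamma^*)=o_p(m^{-1/2})$. Corollary~1 of \citet{ZR} states, for fixed $r$, that $\sqrt m\{\sage(\gamma^*)-\theta_0\}$ converges to $N(0,\Sigma)$, with $\Sigma$ as in Appendix~\ref{app:lower}. Its refinement assumption holds because $\Delta\to0$. The fitted influence functions converge uniformly in probability to their bounded population versions, so $m\widehat\Sigma\overset p\to\Sigma$. Slutsky's theorem completes the proof.
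\end{proof}

\section{Proofs of supporting results}\label{app:support}

\subsection{Proof of Lemma~\ref{lem:pure}}

\begin{proof}
Put $\pi_j=f_j/(mf)$, so that $\sum_j\pi_j=1$. Take a fine dyadic grid, and let $\bar\pi_j$ be the $P$-average of $\pi_j$ on each of its cubes. Map each cube to the circle $\R/\mathbb Z$ by the conditional distribution function of the first coordinate. Cut the circle into arcs of lengths $\bar\pi_1,\dots,\bar\pi_m$. Rotate the arcs by a uniform angle, independently for different cubes, and assign the preimage of arc $j$ to $I_j$. Then $P(I_j)=P\pi_j=1/m$. For a fine enough grid, the partition is admissible.

Both samples can be generated by first drawing labels $j_1,\dots,j_{n_s}$ with probabilities proportional to the weights. Fix the labels and average over the rotations. At points $x_i$ in distinct cubes, the source sample has density $\prod_imf(x_i)\bar\pi_{j_i}(x_i)$. As the grid refines, this converges almost everywhere to $\prod_if_{j_i}(x_i)$. Scheff\'e's lemma gives convergence in TV.
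\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
We may use the unreduced features $A\otimes(1,D)$. Let $f$ be the common limit. For large $m$, write $f_m=(f+q_m)/2$ and $f_m'=(f+q_m')/2$. Here $q_m$ and $q'_m$ are densities that converge uniformly to $f$ and have the same feature means. Use the same mixture indicators for both samples.

By the Lindeberg theorem and Skorokhod representation, the feature sums over the draws from $q_m$ and from $q_m'$ can be coupled so that their difference is $o_p(\sqrt m)$. This difference has the form
\[
z=\sum_aa\otimes(n_a,x_a),\qquad n_a\in\mathbb Z,\quad\sum_an_a=0,\quad x_a\in\R^d,
\]
where $a$ ranges over the membership patterns of positive probability. Such a $z$ has a representation with $|n_a|+\|x_a\|\le C\|z\|$. To obtain it, choose preimages of a lattice basis for the count coordinates and of a linear basis for the other coordinates. It remains to show that shifting the sum of the draws from $f$ by such a $z=o(\sqrt m)$ changes its law by $o(1)$ in TV.

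By Condition 2, the set with pattern $a$ contains a cube $R_a$. Fix a pattern $a_0$. Since $f$ is bounded below, it is a mixture that gives positive weight to each uniform law on $R_a$, and to each equal mixture of the uniform laws on $R_a$ and $R_{a_0}$. With probability tending to one, each of these components is used at least $cm$ times. Condition on the numbers of uses.

In the two-cube component for $a\ne a_0$, the number of points in $R_a$ is binomial with success probability $1/2$. Two copies can be coupled to differ by $n_a$ with probability $1-o(1)$, with all but $|n_a|$ of the points identical. This produces the required counts and changes the coordinate sums by $o(\sqrt m)$.

In a one-cube component, the coordinates of the sum are independent and have unimodal densities bounded by $C/\sqrt m$. With probability $1-o(1)$, two copies can therefore be coupled to differ by any prescribed vector of size $o(\sqrt m)$. Choose these vectors so that the total coordinate difference in pattern $a$ is $x_a$.
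\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
\textbf{(A saddle point representation).}
Since $W$ is bounded, $L(\zeta)=\log Ee^{\zeta\xi}=\lambda\zeta+\sigma^2\zeta^2/2+O(|\zeta|^3)$ is analytic near zero. Let $\mathcal Y$ be the set of integers with $|y-n\lambda|\le n^{0.6}$, and put $x=(y-n\lambda)/\sqrt n$. For $y\in\mathcal Y$, the real solution of $nL'(\zeta_0)=y$ is
\[
\zeta_0=\frac x{\sigma^2\sqrt n}+O(x^2/n).
\]
For $\zeta=\zeta_0+it$ with $|t|\le n^{-0.4}$,
\[
e^{nL(\zeta)-\zeta y}=e^{nL(\zeta_0)-\zeta_0y}\,e^{-nL''(\zeta_0)t^2/2}\{1+O(n|t|^3)\}.
\]
Let $\langle F\rangle$ be the integral of $F(\zeta)e^{nL(\zeta)-\zeta y}$ over this range of $t$, divided by the same integral with $F=1$. The last display gives $|\langle F\rangle|\le C\sup|F|$, and also
\begin{equation}\label{eq:avg}
\langle\zeta\rangle=\zeta_0+O(1/n),\qquad
|\langle F\rangle|\le C\Big(\frac{1+|x|}{\sqrt n}\Big)^l\ \text{ if }|F|\le|\zeta|^l,\quad l=1,2 .
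\end{equation}

The law of $\xi$ tilted by $\zeta_0$ has masses at $0$ and $1$ that are bounded below. Its characteristic function therefore has modulus at most $e^{-ct^2}$ on $[-\pi,\pi]$. Fourier inversion along $\zeta_0+it$ now gives, for integers $|s|,|q|\le n^{0.1}$,
\begin{equation}\label{eq:ratio}
\frac{\mu_{n+s}(y-q)}{\mu_n(y)}=\big\langle e^{sL(\zeta)+q\zeta}\big\rangle+O(e^{-cn^{0.2}}).
\end{equation}

\medskip\noindent\textbf{(The minorant).}
Let $\nu$ be $\mu_n$ conditioned on $\mathcal Y$. Define
\[
\phi_{s,q}(y)=\Big\langle\sum_{l=1}^{14}\frac{\{sL(\zeta)+q\zeta\}^l}{l!}\Big\rangle,\qquad
\pi^n_{s,q}(y)=\nu(y)\{1+\phi_{s,q}(y)-\nu\phi_{s,q}\}.
\]
These are real by conjugate symmetry. On the range of integration, $|sL(\zeta)+q\zeta|\le Cn^{-0.3}$. Thus $\phi_{s,q}=O(n^{-0.3})$, and $\pi^n_{s,q}$ is a probability mass function that satisfies (a).

For integers $s,q$, the right side of Equation~\eqref{eq:ratio} is $1+\phi_{s,q}+O(n^{-4.5})$. By Bernstein's inequality, both $\mu_n$ and $\mu_{n+s}(\cdot-q)$ give $\mathcal Y$ mass $1-O(e^{-cn^{0.2}})$. Hence $\nu\phi_{s,q}=O(n^{-4.5})$, and
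\begin{equation}\label{eq:close}
\pi^n_{s,q}(y)=\mu_{n+s}(y-q)\{1+O(n^{-4.5})\}\qquad\text{on }\mathcal Y .
\end{equation}
This proves (b).

\medskip\noindent\textbf{(The information).}
Put $R=1+|s|+|q|$. By Equation~\eqref{eq:avg},
\[
\phi_{s,q}=O\Big(\frac{R(1+|x|)}{\sqrt n}\Big),\qquad
\partial_s\phi_{s,q}=\frac{\lambda x}{\sigma^2\sqrt n}+O\Big(\frac{R(1+x^2)}n\Big).
\]
Under $\nu$, the variable $x$ has mean $O(e^{-cn^{0.2}})$ and bounded fourth moment. It follows that the score $\partial_s\log\pi^n_{s,q}$ has the same expansion as $\partial_s\phi_{s,q}$. Its $L^2(\pi^n_{s,q})$-distance from the affine functions of $y$ is therefore at most $CR/n$. Let $Y\sim\pi^n_{s,q}$. The covariance of the score with $Y$ is $\partial_sEY$. By Pythagoras, the information is at most
\[
(\partial_sEY)^2/\Var Y+CR^2/n^2 .
\]
Fix an integer $q$. The two differences
\[
E(Y-n\lambda)-(s\lambda+q),\qquad E(Y-n\lambda)^2-(n+s)\sigma^2-(s\lambda+q)^2
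\]
are polynomials in $s$ of degree at most 14. By Equation~\eqref{eq:close}, they are $O(n^{-3.5})$ at the integers in $[-n^{0.1},n^{0.1}]$. Interpolation at 15 consecutive integers gives the same bound for them, and for their derivatives, at real $s$. Thus $\partial_sEY=\lambda+O(n^{-3})$ and $\Var Y=(n+s)\sigma^2+O(n^{-3})$. This proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:perc}}

\begin{proof}
Call two edges linked if they lie on a common unit square. A \emph{contour} of size $l$ is a set of $l$ closed edges that is connected under this relation. Its sup-diameter is at most $l$. Among its endpoints, at least $l/(2d)$ are bad. At least half of these have the same parity, and they are pairwise nonadjacent. There are at most $C^l$ ways to choose the edges and these vertices within distance $l$ of a given vertex $b$. For small $\varepsilon$, therefore,
\begin{equation}\label{eq:peierls}
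P(\text{for some $l\ge i$, a contour of size $l$ lies within distance $l$ of }b)\le\sum_{l\ge i}C^l\varepsilon^{\lceil l/(4d)\rceil}\le C\varepsilon e^{-i}.
\end{equation}
Let $b_0$ be the fixed vertex. Define $\cG$ as the complement of the event in Equation~\eqref{eq:peierls} for $b=b_0$ and $i=1$. On $\cG$ the edges at $b_0$ are open, so $\cC$ has no bad vertex.

Suppose that $\cG$ holds and $b\notin\cC$. Let $\mathcal D$ be the component of $b$ in the grid with $\cC$ removed. Both $\mathcal D$ and its complement are connected, so the edges between them form a minimal cut separating $b$ from $b_0$. All these edges are closed. Lemma~1 of \citet{Timar} states that whenever such a cut is divided into two nonempty parts, every family of cycles generating the cycle space contains a cycle that meets both parts. Unit squares generate the cycle space of the grid, so the cut is a contour.

Let $l$ be its size and $R$ its bounding box. On $\cG$ we have $b_0\notin R$ and $l<k-1$. Since $d\ge2$, the complement of $R$ is then connected. It contains $b_0$ and no edge of the cut, so $\mathcal D\subset R$. Thus the contour lies within distance $l$ of $b$, and $\rho_b\le l$. Equation~\eqref{eq:peierls} completes the proof.
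\end{proof}

\end{document}
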